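# A Best-Case Lower Bound for Consensual Aggregation in Regression, and How a Gaussian Kernel Passes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensual aggregation averages $\ell$ responses, weighting each by the agreement of $M$ basic machines built on a separate sample. We ask how fast it can converge when the machines are as helpful as possible. Assume that the response is square integrable, that its conditional variance is bounded below, and that the regression function at a random input has a bounded density. For every such distribution, all machines and every deterministic bandwidth, the risk of COBRA is at least $c\ell^{-4/5}$, with $c$ independent of $M$. For log-concave radial kernels, such as the Gaussian, it is at least $ce^{-CM}\ell^{-4/5}$. For fixed $M$ and bounded responses, this second bound persists when the data select the bandwidth among $\exp(o(\ell^{1/5}))$ prescribed values. One linear model shows that both bounds have the right form. There the best risk of COBRA is of order $\ell^{-4/5}$ for every $M$. The best risk of the Gaussian kernel is, up to constant factors, $\ell^{-4/5}e^{-\Theta(M)}$ for $M\le\log\ell$, and it is $O(\log^2\ell/\ell)$ for $M\ge\sqrt\ell$. The machines attaining these rates are noisy copies of the regression function, designed with knowledge of the distribution.

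*Keywords:* Consensual aggregation, kernel, regression, lower bound, saturation.

*2010 Mathematics Subject Classification:* 62G08, 62G20

## 1 Introduction

An aggregation method is usually judged by the remainder it adds to the risk of the best initial estimator. For model selection aggregation, the optimal remainder is of order $\log M/\ell$ (Tsybakov (2003)). Even a parametric rate can therefore be inherited from one of the candidates.

Consensual methods go back to Mojirsheibani (1999). They use the candidates, called machines, only to decide which observations resemble the query point. The regression version, COBRA, is due to Biau et al. (2016). It uses weights equal to 0 or 1, and its remainder is $O(\ell^{-2/(M+2)})$ under boundedness and Lipschitz assumptions. Has (2020) replaced these weights by a regular kernel and obtained the remainder $O(\ell^{-4/(M^2+2M+4)})$ under an additional tail condition, with better exponents for lighter tails. His experiments favor smooth kernels, and the Gaussian above all. Additive weights were proposed by Guedj and Srinivasa Desikan (2020), and Has (2022) combined a thousand machines.

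These remainders, like the minimax lower bounds of Stone (1982), concern unfavorable situations. But machines are meant to help. They choose the space in which the smoothing takes place, so they can reduce its dimension, straighten the regression function and reshape the design. One might hope for a nearly parametric remainder when they do this well.

We show that, for fixed $M$, they cannot do it well enough. On each noisy distribution for which the regression function has a bounded density, no choice of machines brings the risk below order $\ell^{-4/5}$. This covers COBRA, every kernel in the experiments of Has (2020), and his even regular kernels in his bandwidth regime. When $M$ grows, binary and Gaussian weights behave differently. The bound for binary weights does not change. In an explicit model, the Gaussian kernel gains a power of $\ell$ exactly when it is allowed at least a constant times $\log\ell$ machines. This proves a form of the advantage observed by Has, and also limits it.

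The exponent $4/5$ is familiar from the expansion of the Nadaraya–Watson risk for a fixed smooth design in dimension one (see, for example, Fan (1992)). That expansion says nothing about feature maps that are irregular or change with $\ell$. Learned metrics can indeed reduce the leading bias term (Noh et al. (2017)). The closest results in spirit are the universal lower bound of Devroye and Penrod (1984) for density estimates with nonnegative kernels, and the saturation theorem of Li et al. (2023) for kernel ridge regression. Both fix the representation of the data. We know of no earlier bound of this kind that is uniform over feature maps.

Section 2 gives the notation and the lower bounds. Section 3 extends them to bandwidths chosen from the data. Section 4 presents the example, and Section 5 concludes. All proofs are in Section 6.

## 2 The combining estimator and its limits

### 2.1 Notation

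Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, let $\mu$ be the law of $X$, and let $g^*(x)=\mathbb E[Y\mid X=x]$. The combination uses an iid sample $\mathcal D_\ell=\{(X_i,Y_i)\}_{i=1}^\ell$. The machines are built on an independent sample $\mathcal D_k$, on which we condition. Thus $\mathbf r=(r_1,\dots,r_M):\mathbb R^d\to\mathbb R^M$ is an arbitrary measurable map. It may depend on $\ell$ and on the law of $(X,Y)$.

A *similarity* is a symmetric measurable function $S:\mathbb R^d\times\mathbb R^d\to[0,1]$ that does not depend on $\mathcal D_\ell$. With the convention $0/0=0$, its estimator and loss are
$$g_S(x)=\frac{\sum_{i=1}^\ell S(x,X_i)Y_i}{\sum_{i=1}^\ell S(x,X_i)},\qquad \mathcal L(S)=\int(g_S-g^*)^2\,d\mu .$$
The risk is $\mathbb E\mathcal L(S)$.

A similarity is *binary* if it takes only the values 0 and 1. COBRA is binary, and so is its relaxed version, in which only a proportion of the machines must agree.

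A *profile* is a nonincreasing log-concave function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ that is positive near $0$ and tends to $0$ at infinity. We consider three types of kernel weights and attach to each an *index* $\Gamma\ge1$.

- **(K1) Log-concave kernels.** $S(x,y)=\psi(\|\mathbf r(x)-\mathbf r(y)\|/h)$, for any profile, any norm and any $h>0$. Here $\Gamma=300^M$. All seven kernels in Table 1 of Has (2020) are of this type.

- **(K2) Additive kernels.** $S(x,y)=M^{-1}\sum_{m=1}^M\psi(|r_m(x)-r_m(y)|/h)$, for any profile and any $h>0$. Here $\Gamma=300M$.

- **(K3) Regular kernels.** $S(x,y)=K((\mathbf r(x)-\mathbf r(y))/h)$, where $K$ is even and, for Euclidean balls and some $b,\rho>0$,
$$b\mathbf 1_{B(0,\rho)}\le K\le1,\qquad \kappa_0=\int\sup_{B(z,\rho)}K\,dz<\infty .$$
The machines are bounded by $R_0$, and $(1+2R_0\sqrt M/(\rho h))^M\le\ell/4$. Here $\Gamma=b^{-1}\big(1+2\cdot4^M\kappa_0/\operatorname{vol}B(0,\rho)\big)$.

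The bandwidth condition in (K3) holds for large $\ell$ whenever $\ell h^M\to\infty$, which is the regime of Has (2020).

### 2.2 Theoretical limits

We make the following assumption on the distribution.

**(A)** $\mathbb EY^2<\infty$, $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$ almost surely, and $g^*(X)$ has a Lebesgue density bounded by $A$.

For instance, Models 3, 4 and 7 of Has (2020) satisfy (A), because one input coordinate enters $g^*$ only as an additive linear term. Some condition on the law of $g^*(X)$ is needed. If $g^*$ takes finitely many values, COBRA with the machine $g^*$ has risk $O(1/\ell)$.

**Theorem 1.** *Under (A), every binary similarity satisfies, for all $\ell\ge1$,*
$$\mathbb E\mathcal L(S)\ge\min\Big\{\frac{\sigma^2}{8},\frac1{288A^2}\Big\}\,\ell^{-4/5}.$$

**Theorem 2.** *Under (A), there is $c=c(\sigma,A)>0$ such that every similarity of type (K1), (K2) or (K3), with index $\Gamma$, satisfies*
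$$\mathbb E\mathcal L(S)\ge c\,\Gamma^{-3}\ell^{-4/5}.$$

The obstruction is the symmetry of the weights. Points that use each other as neighbors pull each other's predictions together. The machines can move this shrinkage from one region to another, but they can reduce its total only by making the weights small. For binary weights, and for kernels with fixed $M$, small weights mean few effective neighbors and hence a large variance.

**Remark 1.** Fix $M$ and the kernel. Suppose that (A) holds and that some machine has risk $o(\ell^{-4/5})$. An example is a parametric fit with risk $O(1/k)$, where $k=\ell$. In the settings of Theorems 1 and 2, the ratio of the aggregate's risk to the best machine's risk then tends to infinity. So the remainder in Theorem 1 of Has (2020) cannot be $o(\ell^{-4/5})$ in any such instance, however favorable.

## 3 Bandwidth parameter chosen from the data

In practice $h$ is computed from $\mathcal D_\ell$, by grid search or by gradient descent on a cross-validation error. The next result covers every rule that selects from a prescribed finite family. It even covers a rule that knows the true loss.

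**Theorem 3.** *Assume (A) and $|Y|\le R$. There is $c=c(\sigma,A,R)>0$ such that, for every finite family $\mathcal S$ of similarities of types (K1)–(K3) with indices at most $\Gamma$,*
$$\mathbb P\Big(\min_{S\in\mathcal S}\mathcal L(S)\le c\,\Gamma^{-3}\ell^{-4/5}\Big)\le2|\mathcal S|\exp\big(-c\,\Gamma^{-5}\ell^{1/5}\big).$$

For fixed $\Gamma$, the right-hand side vanishes as soon as $\log|\mathcal S|=o(\ell^{1/5})$. With a fixed number of machines and the Gaussian kernel, the theorem therefore applies to any algorithm whose output bandwidth is stored with $o(\ell^{1/5})$ bits. The members of $\mathcal S$ may also have different machines and different norms.

## 4 An example

Let $X=(\Theta,U)$ and $Y=\Theta+\varepsilon$, where $\Theta$, $U$ and $\varepsilon$ are independent. Here $U$ is uniform on $[0,1]$, $\varepsilon$ is a uniform random sign, and $\Theta$ has density
$$p(\theta)=Z^{-1}e^{-V(\theta)},\qquad V(\theta)=\frac{\theta^2}{1-\theta^2},\qquad|\theta|<1,$$
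with normalizing constant $Z$. This bounded linear model satisfies (A).

Let $\mathcal R_{\rm COBRA}(\ell,M)$ be the infimum of the risk of COBRA over all choices of $M$ machines and all bandwidths. Define $\mathcal R_{\rm Gauss}(\ell,M)$ in the same way for the kernel $\exp(-\|z\|_2^2/2)$.

**Theorem 4.** *In this model there are absolute constants $c,C>0$ such that, for all $\ell\ge2$ and $M\ge1$:*

1. $c\,\ell^{-4/5}\le\mathcal R_{\rm COBRA}(\ell,M)\le C\ell^{-4/5}$;
2. $c\,e^{-CM}\ell^{-4/5}\le\mathcal R_{\rm Gauss}(\ell,M)\le Ce^{-c\min(M,\log\ell)}\ell^{-4/5}$;
3. $\ell^{-1}\le\mathcal R_{\rm Gauss}(\ell,M)\le C\ell^{-1}\log^2\ell$ *if* $M\ge\sqrt\ell$.

*The upper bounds are achieved by bounded machines that converge uniformly to $g^*$ as $\ell\to\infty$, one of which equals $g^*$.*

Since one machine equals $g^*$, the Lipschitz assumption of Has (2020) holds with constant 1. By part 2, $\mathcal R_{\rm Gauss}(\ell,M_\ell)=O(\ell^{-4/5-\delta})$ for some $\delta>0$ if and only if $\liminf M_\ell/\log\ell>0$.

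The useful machines disagree most where the data are densest. Independent errors in high dimension are nearly orthogonal, so they multiply the Gaussian similarity by approximately $q(x)q(y)$, where $q$ is small when the errors are large. This effect was studied by El Karoui (2010) and Landa et al. (2021). We tune it so that $q$ is proportional to $1/p$ on most of the support. The errors then perform the density normalization of Coifman and Lafon (2006), which removes the design bias. The construction uses the distribution, so it establishes what is possible and is not a practical procedure.

## 5 Conclusion

Under (A), consensual aggregation with a fixed number of machines cannot inherit a rate faster than $\ell^{-4/5}$ with any of the weights considered here. More machines never remove this limit for binary weights, but they can remove it for the Gaussian kernel. We have not determined the exact exponent of $\mathcal R_{\rm Gauss}$ when $M$ lies between $\log\ell$ and $\sqrt\ell$. We also do not know whether Theorem 3 has a version for binary weights that is uniform in $M$.

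## 6 Proofs

Write $g=g^*$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and put
$$a(x)=\int S(x,y)\,\mu(dy),\qquad\hat a(x)=\frac1\ell\sum_{i=1}^\ell S(x,X_i),\qquad\Delta=\|a\|_\mu\le1 .$$
The positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and $A$, and on $R$ where $|Y|\le R$ is assumed.

We use Bernstein's inequality and the bounded differences inequality (Boucheron et al. (2013)). The latter states that if changing any one of $\ell$ independent arguments changes $\Psi$ by at most $\delta$, then each tail of $\Psi-\mathbb E\Psi$ at level $t$ is at most $\exp(-2t^2/(\ell\delta^2))$.

The lower bounds split according to the size of $\Delta$. The first lemma treats large $\Delta$, using the Dirichlet form identity for reversible kernels.

**Lemma 1.** *Assume (A), and let $S$ be any similarity with $\Delta\ge\ell^{-1/5}$. Then $\mathbb E\mathcal L(S)\ge\ell^{-4/5}/(288A^2)$. If also $|Y|\le R$, then*
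$$\mathbb P\big(\mathcal L(S)\le\ell^{-4/5}/(48A)^2\big)\le2\exp(-c\ell^{1/5}).$$

**Proof of Lemma 1.** Let $F$ be the distribution function of $g(X)$ and let $\phi=F\circ g-1/2$. Then $\phi(X)$ is uniform on $[-1/2,1/2]$. Since $S$ is symmetric and $F$ is nondecreasing and $A$-Lipschitz,
$$\begin{aligned}
J&:=\iint S(x,y)\phi(x)\big(g(x)-g(y)\big)\,\mu(dx)\mu(dy)\\
&=\frac12\iint S(x,y)\big(\phi(x)-\phi(y)\big)\big(g(x)-g(y)\big)\,\mu(dx)\mu(dy)\\
&\ge\frac1{2A}\iint S(x,y)\big(\phi(x)-\phi(y)\big)^2\mu(dx)\mu(dy).
\end{aligned}$$
For fixed $x$, the image of $S(x,y)\mu(dy)$ under $\phi$ has mass $a(x)$ and density at most 1. Its second moment about any point is therefore at least $a(x)^3/12$. Hence
$$J\ge\frac1{24A}\int a^3d\mu\ge\frac{\Delta^3}{24A}.\tag{1}$$

Now test the error against $\phi\hat a$. This cancels the random denominator:
$$\Xi:=\int\phi\,\hat a\,(g-g_S)\,d\mu=\frac1\ell\sum_{i=1}^\ell\xi_i,\qquad\xi_i=\int\phi(x)S(x,X_i)\big(g(x)-Y_i\big)\mu(dx).$$
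The $\xi_i$ are iid with mean $J$. Moreover,
$$|\Xi|\le\tfrac12\|\hat a\|_\mu\sqrt{\mathcal L(S)},\qquad\mathbb E\|\hat a\|_\mu^2\le\Delta^2+\Delta/\ell\le2\Delta^2 .\tag{2}$$
By Cauchy–Schwarz and (1), $\mathbb E\mathcal L(S)\ge2J^2/\Delta^2\ge\Delta^4/(288A^2)$. This proves the first claim.

Suppose that $|Y|\le R$. Then $|\xi_i|\le Ra(X_i)\le R$, so $\mathbb E\xi_i^2\le R^2\Delta^2$. Put $t=\Delta^3/(48A)\le J/2$. Bernstein's inequality gives
$$\mathbb P(\Xi\le t)\le\exp\Big(-\frac{\ell t^2}{2R^2\Delta^2+4Rt/3}\Big)\le\exp(-c\ell\Delta^4).$$
Changing one observation changes $\|\hat a\|_\mu$ by at most $1/\ell$, so $\mathbb P(\|\hat a\|_\mu>2\Delta)\le\exp(-\ell\Delta^2/2)$. Outside these two events, (2) gives $\mathcal L(S)>\Delta^4/(48A)^2$. Finally, $\ell\Delta^2\ge\ell\Delta^4\ge\ell^{1/5}$. ∎

**Proof of Theorem 1.** By Lemma 1 we may assume that $\Delta<\ell^{-1/5}$. Let $X$ be independent of the sample and let $s=\sum_iS(X,X_i)$. Then $\mathbb Es\le\ell\Delta\le\ell^{4/5}$.

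Each of the events $\{s>4\ell^{4/5}\}$ and $\{|g(X)|<1/(8A)\}$ has probability at most $1/4$. Given $X,X_1,\dots,X_\ell$, the mean squared error at $X$ is at least $\sigma^2/s$ if $s\ge1$, and it equals $g(X)^2$ if $s=0$. Thus
$$\mathbb E\mathcal L(S)\ge\frac12\min\Big\{\frac{\sigma^2}{4\ell^{4/5}},\frac1{64A^2}\Big\},$$
which implies the claim. ∎

For nonbinary kernels, small weights need not come from few neighbors, so we need a geometric lemma. Its proof combines the covering argument of Devroye and Krzyżak (1989) with the cones of Stone (1977).

Take any $n=2\ell$ points $x_1,\dots,x_n$. Let $S_{ij}=S(x_i,x_j)$ for $i\ne j$, and let $S_{ii}=0$. Set $\tau=0$ for types (K1) and (K2), and $\tau=1$ for type (K3). Define
$$s_i=\sum_jS_{ij},\qquad D_i=\tau+s_i,\qquad w_{ij}=S_{ij}/D_i .$$

**Lemma 2.** *For a similarity of type (K1), (K2) or (K3):*

*(a) $\sum_iw_{ij}\le\Gamma$ for every $j$;*

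*(b) at least $3n/4$ indices $i$ satisfy either $D_i=0$ or $\sum_jw_{ij}^2\ge(16\Gamma)^{-2}(1+\Gamma s_i)^{-1}$.*

**Proof of Lemma 2.** We construct numbers $m_i\in[0,D_i]$, positive whenever $D_i>0$, such that
$$\sum_iS_{ij}/m_i\le\Gamma\ \text{ for all }j,\qquad\tau/m_i\le\Gamma\ \text{ for all }i,\tag{3}$$
$$\sum_jS_{ij}^2\ge\frac{m_i^2}{1+\Gamma s_i}\ \text{ for all but at most $n/8$ indices }i.\tag{4}$$
Part (a) follows from (3). Summing (3) gives $\sum_iD_i/m_i\le2\Gamma n$, so at most $n/8$ indices have $D_i>16\Gamma m_i$. Together with (4), this gives (b).

*A covering inequality.* For type (K1), set $b=e^{-M}$ and $\rho=\sup\{t:\psi(t)\ge b\}\in(0,\infty)$. For both (K1) and (K3), rescale the kernel so that $\rho=1$, and write $S_{ij}=K(z_i-z_j)$ with $z_i$ the rescaled prediction vectors. Then $K\ge b$ on the open unit ball $B$.

Let $n_i$ be the number of $j\ne i$ with $\|z_i-z_j\|<1$. Call $i$ *isolated* if $n_i=0$. For every $f\ge0$,
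$$\sum_i\frac{f(z_i)}{1+n_i}\le I(f):=\frac{4^M}{\operatorname{vol}B}\int\sup_{\|u-y\|<1}f(u)\,dy .\tag{5}$$
To see this, choose a maximal subset of the $z_i$ with mutual distances at least $1/2$. Assign each point to one of these centers at distance less than $1/2$. Within each group, $\sum1/(1+n_i)\le1$. The maximum of $f$ on a group is at most the integrand in (5) at every $y$ within $1/4$ of its center. These balls of radius $1/4$ are disjoint, which proves (5).

For nonisolated $i$, put $m_i=bn_i\le s_i$. Then
$$\sum_jS_{ij}^2\ge b^2n_i=m_i^2/n_i,\qquad n_i\le s_i/b\le\Gamma s_i,$$
so the inequality in (4) holds. Also $1/m_i\le2/(b(1+n_i))$.

*Type (K3).* Put $m_i=1$ for isolated $i$. Then (3) follows from (5) with $f=K(\cdot-z_j)$. Before rescaling, $[-R_0,R_0]^M$ can be divided into at most $(1+2R_0\sqrt M/(\rho h))^M\le n/8$ cubes of diameter less than $\rho h$. Each contains at most one isolated point. This proves (4).

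*Type (K1).* Put $m_i=\max_jS_{ij}$ for isolated $i$. Then the inequality in (4) holds for all $i$.

Log-concavity and $\psi(0)=1$ give $\psi(s+t)\le\psi(s)\psi(t)$ and $\psi(t)\le e^{M(1-t)}$. The function $f(z)=e^{M(1-\|z\|/2)}$ therefore dominates both $\psi(\|z\|)$ and $\psi(\|z\|/2)$. It satisfies
$$I(f)\le4^Me^{3M/2}M!\,(2/M)^M\le36^M.$$

Fix $j$ and translate so that $z_j=0$. By (5), the nonisolated indices contribute at most $2e^M36^M$ to the sum in (3).

Divide the isolated points other than $z_j$ into at most $9^M$ classes, so that the unit directions within a class are at distance at most $1/2$. This is possible by the volume bound for a $1/4$-net of the unit sphere. Order each class by increasing norm. Its first point contributes at most 1. If $u=z_i$ is a later point and $v$ is its predecessor, then
$$\|u-v\|\le\|u\|-\|v\|+\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\|u\|-\frac{\|v\|}2 .$$
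Consequently,
$$S_{ij}=\psi(\|u\|)\le\psi\big(\|u\|-\|v\|/2\big)\,\psi(\|v\|/2)\le m_if(v).$$
Each isolated point is a predecessor at most once, so (5) bounds the sum of these values $f(v)$ by $36^M$. In total, the sum in (3) is at most $2(36e)^M+9^M+36^M\le300^M$.

*Type (K2).* Apply the previous case in dimension one to each machine $p$. This gives $S^{(p)}_{ij}$, $s_i^{(p)}$ and $m_i^{(p)}$, with index 300 and no exceptions in (4). Put $m_i=M^{-1}\max_pm_i^{(p)}\le s_i$. Then $S_{ij}/m_i\le\sum_pS_{ij}^{(p)}/m_i^{(p)}$, which gives (3). For a maximizing $p$,
$$\sum_jS_{ij}^2\ge M^{-2}\sum_j\big(S_{ij}^{(p)}\big)^2\ge\frac{m_i^2}{1+300s_i^{(p)}}\ge\frac{m_i^2}{1+300Ms_i}.$$
This is (4). ∎

The next lemma treats small $\Delta$. Concentration of an $L^1$ error is a classical device for kernel estimates (see Györfi et al. (2002)). Here we apply it after normalizing the weights with a second sample.

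**Lemma 3.** *Assume (A), and let $S$ be of type (K1), (K2) or (K3) with $\Delta\le\ell^{-1/5}$. Put $\epsilon=\Gamma^{-3/2}\ell^{-2/5}$. Then $\mathbb E\mathcal L(S)\ge c\epsilon^2$. If also $|Y|\le R$, then*
$$\mathbb P\big(\mathcal L(S)\le c\epsilon^2\big)\le\exp(-c\,\Gamma^{-5}\ell^{1/5}).$$

**Proof of Lemma 3.** Add independent copies $X_{\ell+1},\dots,X_n$ of $X$, and form the weights of Lemma 2 from all $n=2\ell$ inputs. For $i>\ell$, let
$$H_i=\sum_{j\le\ell}w_{ij}\big(Y_j-g(X_i)\big)\ \text{ if }D_i>0,\qquad H_i=-g(X_i)\ \text{ if }D_i=0 .$$
In the first case, $H_i$ is $g_S(X_i)-g(X_i)$ multiplied by $\sum_{j\le\ell}w_{ij}\in[0,1]$. In the second, $g_S(X_i)=0$. Thus
$$|H_i|\le|g_S(X_i)-g(X_i)|.\tag{6}$$

*Expectation.* Let $\omega^2=\sum_{j<n}w_{nj}^2$ and $\omega_0^2=\sum_{j\le\ell}w_{nj}^2$. By exchangeability, the index $n$ satisfies Lemma 2(b) with probability at least $3/4$. Since $\mathbb Es_n\le2\ell^{4/5}$, each of the events $\{s_n>16\ell^{4/5}\}$ and $\{|g(X_n)|<1/(16A)\}$ has probability at most $1/8$. So, with probability at least $1/2$, either $\omega\ge c\epsilon$, or $D_n=0$ and $|g(X_n)|\ge1/(16A)$.

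Exchangeability of the first $n-1$ inputs also gives
$$\mathbb E\omega_0\ge\mathbb E[\omega_0^2/\omega]=\frac\ell{2\ell-1}\,\mathbb E\omega .$$
As $\epsilon\le1$, we conclude that
$$\mathbb E\big[\omega_0+|g(X_n)|\mathbf 1_{\{D_n=0\}}\big]\ge c\epsilon .\tag{7}$$
Given all the inputs, and on $\{D_n>0\}$, the variable $H_n$ is a constant plus
$$\zeta=\sum_{j\le\ell}w_{nj}\big(Y_j-g(X_j)\big).$$
The conditional variance of $\zeta$ is at least $\sigma^2\omega_0^2$. Hence (6), (7) and Jensen's inequality yield $\mathbb E\mathcal L(S)\ge\mathbb EH_n^2\ge c\epsilon^2$.

*Concentration.* Suppose that $|Y|\le R$. Conditionally on the inputs, $\zeta$ is centered and $\mathbb E\zeta^4\le3(2R)^4\omega_0^4$. So, for every real $z$, Hölder's inequality gives, still conditionally,
$$2\,\mathbb E|z+\zeta|\ge\mathbb E|\zeta|\ge\frac{(\mathbb E\zeta^2)^{3/2}}{(\mathbb E\zeta^4)^{1/2}}\ge c\,\omega_0 .$$
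Define
$$\Psi=\mathbb E\Big[\frac1\ell\sum_{i>\ell}|H_i|\ \Big|\ \mathcal D_\ell\Big].$$
Then $\mathbb E\Psi\ge c\epsilon$ by (7), and $\Psi\le\sqrt{\mathcal L(S)}$ by (6).

Fix $j\le\ell$, and let $H_i^-$ be defined like $H_i$ after deleting observation $j$. In all cases, including those with a vanishing denominator,
$$H_i=(1-w_{ij})H_i^-+w_{ij}\big(Y_j-g(X_i)\big).$$
Thus $|H_i-H_i^-|\le4Rw_{ij}$. By Lemma 2(a), replacing observation $j$ changes $\Psi$ by at most $8R\Gamma/\ell$. The bounded differences inequality gives
$$\mathbb P(\Psi\le\mathbb E\Psi/2)\le\exp(-c\ell\epsilon^2/\Gamma^2)=\exp(-c\,\Gamma^{-5}\ell^{1/5}).\qquad∎$$

**Proof of Theorems 2 and 3.** For each similarity, apply Lemma 1 if $\Delta\ge\ell^{-1/5}$ and Lemma 3 otherwise. For Theorem 3, take a union bound over $\mathcal S$. ∎

The example uses a standard bound for ratio estimators.

**Lemma 4.** *Suppose that $|Y|\le2$ and $a>0$ $\mu$-almost everywhere. Let*
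$$\bar g(x)=\frac1{a(x)}\int S(x,y)g(y)\,\mu(dy),\qquad v(x)=\int S(x,y)^2\mu(dy).$$
*Then*
$$\mathbb E\mathcal L(S)\le2\|\bar g-g\|_\mu^2+\frac{256}\ell\int\frac v{a^2}\,d\mu .$$

**Proof of Lemma 4.** Fix $x$. On $\{\hat a\ge a/2\}$,
$$|g_S-\bar g|\le\frac2{\ell a}\Big|\sum_iS(x,X_i)(Y_i-\bar g)\Big|.$$
The summands are centered, so the right-hand side has second moment at most $64v/(\ell a^2)$. By Chebyshev's inequality, the complementary event has probability at most $4v/(\ell a^2)$, and $|g_S-\bar g|\le4$ on it. Add the two contributions and integrate in $x$. ∎

**Proof of Theorem 4.** The lower bounds in parts 1 and 2 follow from Theorems 1 and 2. In part 3, the weights sum to one and the noise has variance one, so the risk is at least $1/\ell$.

For the upper bounds we may assume that $\ell$ exceeds an absolute constant, since the loss never exceeds 9. All constants below are absolute. We write $\theta$ and $\eta$ for the first coordinates of $x$ and $y$, and $u=\eta-\theta$.

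*Step 1: the flattened density.* For $T\ge0$, put
$$\Lambda=2(1+T)^2,\qquad q=e^{-(T-V)_+},\qquad\tilde p=qp=Z^{-1}e^{-\max(T,V)}.$$
Extend $p$ and $\tilde p$ by zero outside $(-1,1)$. Since $|V'|\le2(1+V)^2$, the function $\log q$ is $\Lambda$-Lipschitz on $(-1,1)$, and
$$\int_{\{V>T\}}(V')^2p\le Ce^{-T/2}.\tag{8}$$
For $h\le1/2$ we also have
$$\int_{-h}^h\tilde p(\theta+u)\,du\ge\frac h{2e}\,\tilde p(\theta).\tag{9}$$
If $|\theta|\ge h/2$, this follows by integrating from $\theta$ over a length $h/2$ towards the origin, because $\tilde p$ is even and unimodal. Otherwise, integrate over $[-h/2,h/2]$, where $V\le1$.

*Step 2: COBRA.* Let all the machines equal $g$, so that $S=\mathbf 1_{\{|u|<h\}}$. By (9) with $T=0$, we have $v=a\ge chp(\theta)$. Hence $\int v/a^2\,d\mu\le C/h$.

Integration by parts gives
$$a\,(\bar g-\theta)=\frac12\int_{-h}^h(h^2-u^2)\,p'(\theta+u)\,du .$$
Since $p'=-V'p$, Cauchy–Schwarz yields
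$$(\bar g-\theta)^2\le\frac{h^4}{4a}\int_{-h}^h\big((V')^2p\big)(\theta+u)\,du .$$
Multiply by $p(\theta)$, integrate, and use (8). This gives $\|\bar g-g\|_\mu^2\le Ch^4$. Lemma 4 with $h=\ell^{-1/5}$ proves part 1.

*Step 3: the noisy machines.* Let $N=\lfloor(M-1)/2\rfloor$, $0\le T\le N/10$ and $0<h\le1/\Lambda$. If $T=0$, we set $t_\theta=0$ below, and all terms with $N$ in a denominator are omitted.

For $s,t\ge0$, define
$$\alpha(s,t)=\log\cosh\sqrt{st}-\frac{s+t}2,\qquad\beta(t)=-\frac{\alpha(t,t)}2=\frac{t-\log\cosh t}2 .$$
The function $\alpha$ is smooth up to the boundary. Also $\beta(0)=0$, and $1/10\le\beta'\le1/2$ on $[0,1]$. We can therefore define $t_\theta\in[0,1]$ by
$$N\beta(t_\theta)=(T-V(\theta))_+ .$$
Then $t_\theta\le10T/N$, and $\theta\mapsto Nt_\theta$ is $10\Lambda$-Lipschitz.

Let $e_1(x),e_2(x),\dots$ be the binary digits of the second coordinate of $x$, written as signs. Under $\mu$ they are independent uniform signs, independent of $\Theta$. For $j\le N$, set
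$$r_{2j-1}(x)=\theta+h\sqrt{Mt_\theta/2}\;e_j(x),\qquad r_{2j}(x)=\theta-h\sqrt{Mt_\theta/2}\;e_j(x).$$
The remaining one or two machines equal $\theta$. Since $M\le4N$ when $N\ge1$, every machine is within $h\sqrt{20T}$ of $g$.

Use the Gaussian kernel with bandwidth $h\sqrt M$. Writing $k(u)=e^{-u^2/(2h^2)}$, we obtain
$$S(x,y)=k(u)\prod_{j\le N}\exp\Big(-\frac{t_\theta+t_\eta}2+\sqrt{t_\theta t_\eta}\,e_j(x)e_j(y)\Big).$$
Averaging over the digits of $y$ turns $S$ and $S^2$, respectively, into
$$k(u)\,G(\theta,\eta)\quad\text{and}\quad k(u)^2e^{N\alpha(2t_\theta,2t_\eta)},\qquad\text{where }G(\theta,\eta)=e^{N\alpha(t_\theta,t_\eta)}.\tag{10}$$

*Step 4: approximate factorization.* We have $G(\theta,\theta)=q(\theta)^2$ and $\beta'(t)=-\partial_2\alpha(t,t)$. Hence, for almost every $\eta$,
$$\gamma_0:=\partial_\eta\log\frac{G(\theta,\eta)}{q(\eta)}=N\,\frac{dt_\eta}{d\eta}\,\big[\partial_2\alpha(t_\theta,t_\eta)-\partial_2\alpha(t_\eta,t_\eta)\big].$$
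With $z=\sqrt{st}$, direct differentiation gives
$$\partial_1\partial_2\alpha(s,t)=\frac14\Big(\frac{\tanh z}z+\frac1{\cosh^2z}\Big)\in[0,1/2].$$
Therefore
$$|\gamma_0|\le5\Lambda|t_\theta-t_\eta|\le\min\{5\Lambda,\ 50\Lambda^2|u|/N\}.\tag{11}$$
Integrating from $\eta=\theta$, we get
$$e^{-5\Lambda|u|}\le\frac{G(\theta,\eta)}{q(\theta)q(\eta)}\le e^{5\Lambda|u|}.\tag{12}$$
Since $h\Lambda\le1$, it follows from (9), (10) and (12) that
$$a(x)\ge ch\,q(\theta)\,\tilde p(\theta).\tag{13}$$

*Step 5: bias.* Consider the probability density $\pi_\theta(\eta)=k(u)G(\theta,\eta)p(\eta)/a(x)$. The function $\eta\mapsto G(\theta,\eta)p(\eta)$ is Lipschitz and vanishes at $\pm1$. Its logarithmic derivative is
$$\gamma=\gamma_0-V'(\eta)\mathbf 1_{\{V(\eta)>T\}}.$$
As $uk(u)=-h^2k'(u)$, integration by parts gives
$$\bar g(x)-\theta=h^2\int\gamma\,\pi_\theta(\eta)\,d\eta .$$
By (12), (13) and the Lipschitz property of $\log q$,
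$$p(\theta)\pi_\theta(\eta)\le\frac Ch\,k(u)\,e^{6\Lambda|u|}\,p(\eta).$$
Apply Jensen's inequality and integrate first in $u$, using $h\Lambda\le1$. With (8) and (11), this yields
$$\|\bar g-g\|_\mu^2\le C\big(h^4e^{-T/2}+\Lambda^4h^6/N^2\big).\tag{14}$$

*Step 6: variance.* We have $\alpha(2s,2t)\le2st-s-t$ and $2\beta(t)\le t$. So (10) gives
$$v(x)\le e^{200T^2/N}q(\theta)^2\int k(u)\,q(\eta)\,\tilde p(\eta)\,d\eta .$$
If $V(\theta)\le T$, then $\tilde p(\eta)\le\tilde p(\theta)$ and $q(\eta)\le q(\theta)e^{\Lambda|u|}$. Hence $v\le Ce^{200T^2/N}h\,q(\theta)^3\tilde p(\theta)$, and (13) gives
$$p(\theta)\,\frac v{a^2}\le\frac{Ce^{200T^2/N}}h .$$
If $V(\theta)>T$, then $q(\theta)=1$. In this case the same bound follows from $v\le a$ and (13). Integrating over $(-1,1)$, and using (14) and Lemma 4, we arrive at
$$\mathbb E\mathcal L(S)\le C\Big(\frac{e^{200T^2/N}}{\ell h}+h^4e^{-T/2}+\frac{\Lambda^4h^6}{N^2}\Big).\tag{15}$$

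*Step 7: choice of parameters.* For part 2, take
$$T=\min\Big\{\frac N{3200},\frac{\log\ell}5\Big\},\qquad h=\ell^{-1/5}e^{T/10}\le\ell^{-9/50}.$$
Then $h\Lambda\le1$ for large $\ell$, and $200T^2/N\le T/16$. The three terms in (15) are at most $\ell^{-4/5}$ times $e^{-3T/80}$, $e^{-T/10}$ and $\Lambda^4e^{-7T/5}$, respectively. For the last one we used $\ell^{-2/5}\le e^{-2T}$. The risk is thus at most $C\ell^{-4/5}e^{-3T/80}$. Since $T\ge c\min(M,\log\ell)-C$, part 2 follows.

For part 3, take $T=2\log\ell$ and $h=1/\Lambda$. For large $\ell$ we have $N\ge\sqrt\ell/4$, so $T\le N/10$ and $T^2/N\le1$. Then (15) is at most
$$C\Big(\frac\Lambda\ell+\frac1\ell+\frac1{N^2}\Big)\le\frac{C\log^2\ell}\ell .$$

For both choices, $h\sqrt{20T}\to0$ as $\ell\to\infty$, uniformly in $M$. This proves the last assertion of the theorem. ∎
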